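# The Computational Price of Markovian Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider using an experiment to choose among $N$ treatment rules when the treatment also changes the transition probabilities of a dynamical system by at most $\delta$. Farias, Li, Peng and Zheng showed that a Differences-in-Q's (DQ) surrogate evaluates each rule with bias $O(\delta^2)$, against $O(\delta)$ for the trust-region surrogate. They proposed it as a replacement objective for policy optimization. We determine how much of this gain is available to algorithms that search the rules by weighted classification. Let $\tau$ be the mixing time, and let $\eta$ bound the direct effect of treatment on reward. For every fixed $\gamma<1$, any algorithm making $N^\gamma$ classification calls has worst-case regret at least $\frac12\delta\tau(\eta+\delta\tau)$, up to a factor $1-O_\gamma(\delta\tau)$. This holds for adaptive experiments of any length, and for algorithms that output a rule outside the class. We match the bound, including its constant, using one A/B test and a number of calls independent of $N$. The worst-case regret of a trust-region step can therefore be halved, but any further constant-factor gain requires nearly exhaustive search. The lower bound rests on a dimension-free change of measure for unions of halfspaces.

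## 1 Introduction

A platform often runs an A/B test to decide whom to treat. Without interference, this is a supervised learning problem. One weights each unit by an estimate of its treatment effect and asks a classifier for the best rule in some class [2, 3].

Now suppose that treatment also moves a shared state, such as an inventory. Farias, Li, Peng and Zheng [1] call this *Markovian interference*. Their DQ estimator removes the resulting bias to first order in the effect $\delta$ on transitions, and their further corrections remove it to any order. In their Section 6.3, they suggest that the same idea should give more accurate steps in policy optimization. We ask how far that suggestion can be carried.

**Choosing a Rule and Existing Approaches:** There are two natural objectives.

**1. The trust-region surrogate** [4, 5] is linear in the rule, so one call to a classifier maximizes it. Its bias can be of order $\delta$.

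**2. The DQ surrogate** [1, Theorem 6] has bias $O(\delta^2)$. It is quadratic in the rule, so a classifier cannot maximize it directly.

One might hope that repeated classification, perhaps interleaved with new experiments, would recover the accuracy of the second objective.

**Our Contributions:** Write
$$\kappa=\delta\tau,\qquad \beta=\tfrac12\,\kappa\,(\eta+\kappa).$$
The bias bounds of [1] are informative when $\kappa$ is small, and we work in that regime.

*The best worst-case regret attainable through classification is $\beta$, to leading order. This is true for every budget from a constant number of calls up to $N^\gamma$ calls, for any fixed $\gamma<1$.*

**1. A sharp lower bound.** We construct instances in which one rule beats the A/B test by essentially $\beta$, yet no learner making $N^\gamma$ calls gains more than a vanishing fraction of this (**Theorem 3**). The obstacle is computational. With $N$ calls and a sample size logarithmic in $N$, the regret falls to $O(\kappa\beta)$.

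**2. A matching algorithm.** We compute an equilibrium of a second-order DQ surrogate in place of its maximum. This attains regret $\beta$ (**Theorems 1 and 2**), whereas a trust-region step can lose $2\beta$.

**3. Limits on bias correction.** No surrogate that can be maximized within the budget improves on the worst-case trust-region bias by more than a factor of two, to leading order (**Corollary 2**). Regret below a constant multiple of $\beta$ is also NP-hard for an explicit class on which classification is trivial (**Theorem 4**).

### 1.1 An Illustrative Example

The following system underlies all of our lower bounds. There is a set $Z$ of $n$ contexts, each carrying two unknown signs $b(z)$ and $c(z)$. Fix $\theta\in[\kappa,1]$. The action is $a=+1$ (treatment) or $a=-1$ (control).

From every state, the system restarts at a uniformly random context with probability $1/\tau$. Its other moves are listed below, and with the remaining probability it stays in place.

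| State | Reward | Other moves |
|---|---|---|
| $z\in Z$ | $\frac12$ | to $(z,\omega)$ with probability $\frac{\delta}{2\theta}(1+\theta a\,b(z)\,\omega)$, for each $\omega=\pm1$ |
| $(z,\omega)$ | $\frac12(1+\eta a\omega c(z))$ | to $e_\sigma$ with probability $\delta$, where $\sigma=a\omega c(z)$ |
| $e_\sigma$, $\sigma=\pm1$ | $\frac12(1+\sigma)$ | none |

Describe a policy by its mean action $y(s)\in[-1,1]$, so that $y=0$ is the A/B test. Appendix A shows that its average reward is
$$J(y)=\frac12+\frac{G}{2n}\sum_{z,\omega}\Big[y(z)\,y(z,\omega)\,b(z)c(z)+\theta^{-1}y(z,\omega)\,\omega\,c(z)\Big],\qquad G=\frac{\beta}{(1+\kappa/\theta)(1+\kappa)}.\tag{1}$$

A *paired rule* $v$ assigns two signs $v_z=(v_z^1,v_z^2)$ to each context. It plays $v_z^1$ at $z$, plays $v_z^2$ at both states $(z,\pm1)$, and plays $+1$ at $e_{\pm1}$. Moving a fraction $h$ of the way from the A/B test to such a rule earns
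$$J(hv)=\frac12+\frac{h^2G}{n}\sum_z v_z^1v_z^2\,b(z)c(z).\tag{2}$$

**The trust-region step.** There is no linear term in (2), so the trust-region surrogate gives every paired rule the same score. Their true values range from $\frac12-G$ to $\frac12+G$. With $\theta=1$, a maximizer of this surrogate can lose $2\beta/(1+\kappa)^2$.

**The DQ step.** A second-order surrogate detects the products $v_z^1v_z^2$ and recognizes a good rule when shown one. Finding that rule is harder, because a classifier accepts weights only on individual decisions. We will hide one good rule among $N-1$ random ones and show that no choice of weights finds it much faster than enumeration.

| Method | Calls | Worst-case regret |
|---|---|---|
| Trust-region step | $1$ | $2\beta$ |
| DQ equilibrium | independent of $N$ | $\beta$ |
| Any learner | at most $N^\gamma$ | at least $\beta$ |
| Exhaustive second-order search | $N$ | at most $2\kappa\beta$ |

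*Table 1. Regret in general MDPs, up to sampling error and factors $1\pm O_\gamma(\kappa)$.*

### 1.2 Related Literature

The expansion we use is that of [1]. Tang, Valko and Munos [6] earlier proposed higher-order surrogates for discounted problems. Our estimates use sums of observed rewards, as in the Monte Carlo and truncated versions of DQ [7, 8]. Hu and Wager [9] give statistical limits for evaluating a single policy.

Agnostic policy learning can need a number of samples exponential in the horizon [10, 11], and [11] also exhibits failures of particular classification-based algorithms. Our instances are statistically easy, and our bound covers all algorithms in the oracle model.

The closest lower bound is that of Golowich, Moitra and Rohatgi [12]; see also [13]. Under a cryptographic assumption, they show that a regression oracle does not suffice for learning in block MDPs. Their idea of denying the learner useful labels is also present in our example. Hazan and Koren [14] prove a $\tilde\Omega(\sqrt N)$ oracle lower bound for adversarial online learning. Our bound is unconditional, has the optimal exponent of $N$, holds for arbitrarily weak interference, and identifies the attainable regret to leading order.

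For the upper bound, we borrow two ideas from performative prediction. Stable points are nearly optimal under weak feedback [15], and no-regret learning produces stable mixtures [16]. What is new is the objective whose stable points attain the computational limit.

## 2 Model

Consider an MDP with finite state space $\mathcal S$, actions $\pm1$, transition matrices $P_\pm$, and rewards $r(s,a)\in[0,1]$. Set
$$P=\tfrac12(P_++P_-),\quad B=\tfrac12(P_+-P_-),\quad \bar r=\tfrac12\big(r(\cdot,1)+r(\cdot,-1)\big),\quad d=\tfrac12\big(r(\cdot,1)-r(\cdot,-1)\big).$$
Throughout, $\tau\ge2$, $\eta\in[0,1]$ and $0<\kappa=\delta\tau<1$.

**Assumption 1.** *For all states $s,s'$,*
$$d_{\rm TV}\big(P(s,\cdot),P(s',\cdot)\big)\le1-\tfrac1\tau,\qquad d_{\rm TV}\big(P_+(s,\cdot),P_-(s,\cdot)\big)\le\delta,\qquad |r(s,1)-r(s,-1)|\le\eta.$$

The first condition is a one-step form of the mixing assumption in [1]. The third is vacuous when $\eta=1$.

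A policy $y:\mathcal S\to[-1,1]$ treats with probability $(1+y(s))/2$. Its transition matrix is $P+\mathrm{diag}(y)B$. Any two rows of this matrix are within total variation distance $1-1/\tau+\delta<1$, so it has a unique stationary distribution $\rho_y$.

We write $\rho=\rho_0$ and $\rho(f)=\sum_s\rho(s)f(s)$. Products of functions are pointwise, and $\|\cdot\|$ is the supremum norm. The average reward is $J(y)=\rho_y(\bar r+yd)$.

**The Learning Problem:** An instance consists of an MDP satisfying Assumption 1, an initial distribution, and a list $\Pi=(y_1,\dots,y_N)$ of $N\ge2$ rules $y_i:\mathcal S\to\{\pm1\}$. The learner knows $\mathcal S,N,\delta,\tau,\eta$. It runs the system for $T$ steps, choosing actions adaptively and observing all states and rewards.

The learner accesses $\Pi$ through at most $m$ calls, made at any time, of two kinds:

- $\mathrm{MAX}(w)$, for any $w\in\mathbb R^{\mathcal S}$, returns the rule in $\Pi$ maximizing $\sum_sw(s)y(s)$, with ties broken lexicographically. This is exact weighted classification.
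- $\mathrm{READ}(i)$ returns $y_i$.

All other computation is free. The learner outputs any policy $\hat y:\mathcal S\to[-1,1]$. Its *regret* is $\max_{y\in\Pi}J(y)-\mathbb E\,J(\hat y)$.

## 3 The DQ Equilibrium

Define
$$M=\sum_{k\ge0}BP^k,\qquad g=d+M\bar r.$$
Then $2g(s)$ is the difference in Q's at $s$ under the A/B test. The first- and second-order surrogates are
$$J_1(y)=J(0)+\rho(yg),\qquad J_2(y)=J_1(y)+\rho\big(yM(yg)\big).$$
Here $J_1$ is the trust-region surrogate. The DQ surrogate of [1] is $J_1(y)+\rho(yM(yd))$. The function $J_2$ adds the one remaining quadratic term, $\rho(yM(yM\bar r))$.

### 3.1 An Idealized First Step

The policy appears twice in the quadratic term, once as an earlier decision and once as a later one. We give the earlier decision to a reference policy $u$, and we penalize agreement with $u$:
$$\Gamma(u,y)=\rho(yg)+\rho\big(uM(yg)\big)-\beta\,\rho(uy).$$
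For fixed $u$ this is linear in $y$, so a classifier can maximize it.

**Theorem 1 (Regret at Equilibrium).** *For every policy $u$ and every rule $y:\mathcal S\to\{\pm1\}$,*
$$J(y)-J(u)\le(1+2\kappa)\beta+\Gamma(u,y)-\Gamma(u,u).$$

In particular, suppose $u\in\mathrm{conv}\,\Pi$ maximizes $\Gamma(u,\cdot)$ over $\mathrm{conv}\,\Pi$. We call such a $u$ a *DQ equilibrium*. Its regret is at most $(1+2\kappa)\beta$.

### 3.2 The Algorithm

It suffices to satisfy the equilibrium condition on average, which online learning can do. Fix $\varepsilon\in(0,1]$ and set
$$L=\Big\lceil\tau\log\frac{144}{\varepsilon}\Big\rceil,\quad K=(L+1)^2+1,\quad H=\Big\lceil\frac{512K^2}{\varepsilon^2}\log\big(2N(N+1)\big)\Big\rceil,\quad R=\Big\lceil\frac{144K^2}{\varepsilon^2}\Big\rceil.$$

Run the A/B test for $H$ consecutive blocks of $3L+1$ steps, and write $r_t=r(s_t,a_t)$. Let $t_i$ be the time $2L$ steps after the start of block $i$. Estimate $\Gamma$ by
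$$\hat\Gamma(u,y)=\frac1H\sum_{t\in\{t_1,\dots,t_H\}}y(s_t)\bigg[\Big(1+\sum_{j=1}^La_{t-j}u(s_{t-j})\Big)\,a_t\sum_{j=0}^Lr_{t+j}-\beta u(s_t)\bigg].\tag{3}$$
The bracket is bounded by $K$ in absolute value.

Let $\|y\|_H^2=H^{-1}\sum_iy(s_{t_i})^2$. For $k=1,\dots,R$, obtain $u_k\in\mathrm{conv}\,\Pi$ by running $R$ Frank–Wolfe iterations to maximize
$$\Phi_k(y)=\frac1{K\sqrt R}\sum_{l<k}\hat\Gamma(u_l,y)-\frac12\|y\|_H^2 .$$
Each iteration is one MAX call, and one further call supplies a common starting point. Output $u_k$ for a uniformly random $k$.

**Theorem 2 (Regret from One A/B Test).** *With $T=(3L+1)H=\mathrm{poly}(\tau,1/\varepsilon)\log N$ observations:*

1. *The algorithm above makes $R^2+1=\mathrm{poly}(\tau,1/\varepsilon)$ calls and has regret at most $(1+2\kappa)\beta+\varepsilon$.*
2. *Maximizing $\hat\Gamma(0,y)$ over $\Pi$ takes one call and has regret at most $2\beta+\varepsilon$.*
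3. *Maximizing $\hat\Gamma(y,y)$ over $\Pi$ takes $N$ calls and has regret at most $2\kappa\beta+\varepsilon$.*

### 3.3 Proof of Theorem 1

We first record the expansion of [1] with the constants we need.

**Lemma 1.** *If $\|y\|\le h\le1$, then*
$$\|M(yg)\|\le\beta h,\qquad |J(y)-J_1(y)|\le\beta h^2,\qquad |J(y)-J_2(y)|\le\kappa\beta h^3.$$

*Proof.* Let $\mathrm{sp}(f)=\max f-\min f$. Assumption 1 gives
$$\|BP^kf\|\le\tfrac\delta2(1-1/\tau)^k\,\mathrm{sp}(f).\tag{4}$$
Hence $\|Mf\|\le\frac\kappa2\mathrm{sp}(f)\le\kappa\|f\|$ and $\|g\|\le(\eta+\kappa)/2$. The first claim follows.

For any $f$, the function $V=\sum_{k\ge0}(P^kf-\rho(f))$ satisfies $(I-P)V=f-\rho(f)$ and $BV=Mf$. Stationarity of $\rho_y$ gives $\rho_y((I-P)V)=\rho_y(yBV)$. Therefore
$$\rho_y(f)=\rho(f)+\rho_y(yMf).$$
Taking $f=\bar r$ gives $J(y)=J(0)+\rho_y(yg)$. Two more applications give
$$J(y)=J_1(y)+\rho_y\big(yM(yg)\big)=J_2(y)+\rho_y\big(yM(yM(yg))\big).$$
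The remaining claims follow from $\|Mf\|\le\kappa\|f\|$. ∎

Since $y$ takes values $\pm1$, we have $|y-u|=1-uy$ pointwise. Lemma 1 then yields
$$J_2(y)-J(0)-\Gamma(u,y)=\rho\big((y-u)M(yg)\big)+\beta\rho(uy)\le\beta\rho(1-uy)+\beta\rho(uy)=\beta.$$
On the other hand,
$$J_2(u)-J(0)-\Gamma(u,u)=\beta\rho(u^2)\ge0.$$
Subtract, and use $|J-J_2|\le\kappa\beta$ at both $y$ and $u$. ∎

### 3.4 Proof of Theorem 2

**Estimation.** Let $D$ be the supremum of $|\hat\Gamma(u,y)-\Gamma(u,y)|$ over $u\in\mathrm{conv}(\Pi\cup\{0\})$ and $y\in\mathrm{conv}\,\Pi$. Appendix B shows that $\mathbb ED\le\varepsilon/8$.

**Optimization.** Identify each policy with its values at $s_{t_1},\dots,s_{t_H}$. In the norm $\|\cdot\|_H$, the set $\mathrm{conv}\,\Pi$ lies in the unit ball, and each $\hat\Gamma(u,\cdot)$ is $K$-Lipschitz. We use two standard facts about compact convex subsets of a Euclidean unit ball.

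- For a concave function with 1-Lipschitz gradient, $R$ Frank–Wolfe iterations come within $8/(R+2)$ of the maximum [20, Theorem 1].
- Let $f_1,\dots,f_R$ be any $K$-Lipschitz linear functions, and let $v_k$ maximize $\sum_{l<k}f_l-\frac\sigma2\|\cdot\|_H^2$. Then $\sum_k(f_k(y)-f_k(v_k))\le\sigma/2+RK^2/\sigma$ for every feasible $y$ [21, Theorem 2.11].

Let $v_k$ be the exact maximizer of $\Phi_k$. The first fact and strong concavity give $\|u_k-v_k\|_H\le4/\sqrt R$. Apply the second with $f_k=\hat\Gamma(u_k,\cdot)$ and $\sigma=K\sqrt R$. For every $y\in\Pi$,
$$\frac1R\sum_{k=1}^R\big[\hat\Gamma(u_k,y)-\hat\Gamma(u_k,u_k)\big]\le\frac{3K}{2\sqrt R}+\frac{4K}{\sqrt R}\le\frac\varepsilon2.$$
Replacing $\hat\Gamma$ by $\Gamma$ costs at most $2D$. Averaging Theorem 1 over $k$ proves part 1.

For $y\in\Pi$, we have $\Gamma(0,y)=J_1(y)-J(0)$ and $\Gamma(y,y)=J_2(y)-J(0)-\beta$. By Lemma 1, the maximizers in parts 2 and 3 lose at most $2\beta+2D$ and $2\kappa\beta+2D$, respectively. ∎

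## 4 The Price of Being Tractable

Theorem 2 leaves a factor of order $1/\kappa$ between the DQ equilibrium and exhaustive search. Our main result shows that this gap is necessary.

### 4.1 A Lower Bound for Every Learner

**Theorem 3 (Price of Tractability).** *For every $\gamma\in(0,1)$ there is a constant $C_\gamma\ge2$ with the following property. Let $\kappa\le1/C_\gamma$, $\varepsilon\in(0,\frac12]$, $N\ge\varepsilon^{-C_\gamma}$ and $T\ge1$. Consider any learner using $T$ steps and at most $N^\gamma$ calls. There is an instance with $O_\gamma(T^2/\varepsilon)$ states, a rule $Y\in\Pi$, and a positive number $G\ge(1-C_\gamma\kappa)\beta$ such that*
$$J(hY)=J(0)+h^2G\quad\text{for all }h\in[0,1],\qquad\text{while}\qquad\mathbb E\,J(\hat y)\le J(0)+\varepsilon G.$$

Taking $\varepsilon=\kappa$ here and $\varepsilon=\kappa\beta$ in Theorem 2 determines the minimax regret.

**Corollary 1.** *Let $\kappa\le1/C_\gamma$ and $N\ge\kappa^{-C_\gamma}$. Suppose that $T\ge\mathrm{poly}(\tau,1/\kappa)\log N$ and $\mathrm{poly}(\tau,1/\kappa)\le m\le N^\gamma$, with the polynomials supplied by Theorem 2. Then the minimax regret is*
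$$\big(1\pm O_\gamma(\delta\tau)\big)\cdot\tfrac12\,\delta\tau\,(\eta+\delta\tau).$$
*With the same $T$ and $m=N$, it is at most $3\kappa\beta$.*

### 4.2 The Halfspace Transfer Lemma

A MAX call reveals a hidden rule only if that rule lies in a certain halfspace. If the rule were independent of the data, symmetry would bound the probability of the union of these halfspaces by $m/N$.

The hidden rule is not independent of the data. After a long experiment, its posterior and its prior are nearly mutually singular. The next lemma shows that they nevertheless remain comparable on unions of few halfspaces, in any dimension.

**Lemma 2 (Halfspace Transfer).** *Let $\theta\in(0,\frac12]$. Let $\mu=\bigotimes_z\mu_z$ and $\nu=\bigotimes_z\nu_z$ be finite products of finitely supported distributions on Euclidean spaces. Suppose that each factor is invariant under $v\mapsto-v$, and that $\mu_z\ge(1-\theta)\nu_z$ for all $z$. Then, for every union $U$ of at most $m$ open halfspaces and every $\ell>0$,*
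$$\nu(U)\le2me^{-\ell}+\theta^{-C(\theta\ell+1)}\mu(U),$$
*where $C$ is an absolute constant.*

The proof is in Appendix C. The lemma resembles Gaussian anti-concentration for polytopes [18], where the number of facets also replaces the dimension. Here no regularity of the halfspace weights is assumed, which matters because the learner chooses them.

### 4.3 Proof of Theorem 3

Choose $\theta\in(0,\frac12]$, depending only on $\gamma$, such that $C\theta\log(1/\theta)\le(1-\gamma)/2$. We will take $C_\gamma\ge1+1/\theta$. This ensures $\kappa\le\theta$ and $G\ge(1-C_\gamma\kappa)\beta$ in (1).

**A random instance.** Use the MDP of Section 1.1 with $n=\lceil16T^2/(\theta\varepsilon)\rceil$, started at a uniformly random context. Draw the following independently and uniformly: paired rules $y_1,\dots,y_N$, an index $i^*$, and the signs $c(z)$. Set
$$Y=y_{i^*},\qquad b(z)=c(z)\,Y_z^1Y_z^2.$$
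By (2), $J(hY)=\frac12+h^2G$. It suffices to prove $\mathbb EJ(\hat y)\le\frac12+\varepsilon G$ with the expectation also taken over the instance.

We identify paired rules with points of $\{\pm1\}^{2n}$, and let $\mu$ be the uniform distribution on this cube. A MAX call maximizes a linear form on the cube. A small perturbation of the weights reproduces lexicographic tie-breaking, so we may assume that each form is injective on the cube.

**Step 1: What the trajectory reveals.** Draw in advance the initial context and the successive restart destinations, $z_0,\dots,z_T$. Let $Z_0$ be the set of these contexts. Draw independent signs $\xi(z)$ with mean $\theta$, and put $\tilde b(z)=b(z)\xi(z)$.

We may generate the first move from $z$ to a state $(z,\omega)$ by setting $\omega=a\tilde b(z)$. Modify the environment so that every such move follows this formula. The original and modified environments agree whenever $z_0,\dots,z_T$ are distinct, which fails with probability at most $T^2/n$.

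Let $\mathcal I$ consist of:

- the learner's random seed;
- the coins deciding when the system restarts or moves;
- the sequence $z_0,\dots,z_T$;
- the restrictions of $c$ and $\tilde b$ to $Z_0$.

In the modified environment, the learner's run is a function of $\mathcal I$ and the list $\Pi$. Also, $\mathcal I$ is independent of $(i^*,(y_i)_{i\ne i^*})$.

Let $\mathcal F$ be generated by $\mathcal I$, $i^*$ and $(y_i)_{i\ne i^*}$. Since $\tilde b(z)c(z)=\xi(z)Y_z^1Y_z^2$, the law of $Y$ given $\mathcal F$ is the product $\nu=\bigotimes_z\nu_z$, where
$$\nu_z(v^1,v^2)=\begin{cases}\frac14\big(1+\theta\,\tilde b(z)c(z)\,v^1v^2\big),&z\in Z_0,\\[2pt] \frac14,&z\notin Z_0.\end{cases}$$
Each $\nu_z$ is symmetric and satisfies $(1-\theta)\nu_z\le\frac14$, so Lemma 2 applies. For $z\notin Z_0$, the signs $b(z)$ and $c(z)$ remain independent and uniform given $\mathcal F$.

**Step 2: A reference run.** Run the learner on $\mathcal I$, answering MAX calls from the list with entry $i^*$ removed. If the learner requests $\mathrm{READ}(i^*)$, stop and output $0$, and call this event $\mathcal R$.

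Let $\hat y^0$ be the output of this run, and let $w_1,w_2,\dots$ be its MAX queries. Define
$$U=\bigcup_k\Big\{v:\ \langle w_k,v\rangle>\max_{i\ne i^*}\langle w_k,y_i\rangle\Big\}.$$
The objects $\mathcal R$, $\hat y^0$ and $U$ are all $\mathcal F$-measurable.

Say that a call *exposes* index $i$ if it is $\mathrm{READ}(i)$, or if it is a MAX call whose only maximizing index is $i$. Each call exposes at most one index.

Keep $\mathcal I$ fixed and put an arbitrary paired rule $v$ in entry $i^*$. If $\mathcal R$ fails and $v\notin U$, induction on the calls shows that the resulting run equals the reference run. Otherwise, the two runs agree until a call that exposes $i^*$.

Now take $v=X$, an independent draw from $\mu$. The list is then i.i.d. uniform, and $i^*$ is independent of the list and $\mathcal I$ together. So $i^*$ is exposed with probability at most $m/N$. Consequently,
$$\mathbb P(\mathcal R)\le m/N,\qquad\mathbb E\,\mu(U)=\mathbb P(X\in U)\le m/N.$$

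**Step 3: Transfer to the hidden rule.** Apply Lemma 2 conditionally on $\mathcal F$, with $\ell=\log N$. Since $m\le N^\gamma$,
$$\mathbb P(Y\in U)=\mathbb E\,\nu(U)\le\frac mN\Big(2+\theta^{-C}N^{C\theta\log(1/\theta)}\Big)\le(2+\theta^{-C})\,N^{-(1-\gamma)/2}.$$
The learner's actual output therefore differs from $\hat y^0$ with probability at most
$$p=(3+\theta^{-C})\,N^{-(1-\gamma)/2}+T^2/n.$$

**Step 4: The value of the output.** Evaluate (1) at $\hat y^0$ and condition on $\mathcal F$. Every term with $z\notin Z_0$ has mean zero, because both $c(z)$ and $b(z)c(z)$ do. For any policy, each bracket in (1) is at most $2/\theta$ in absolute value. Hence
$$\mathbb EJ(\hat y)-\frac12\le\frac{2G}\theta\Big(\frac{T+1}n+2p\Big)\le G\Big(\frac{8T^2}{\theta n}+\frac4\theta(3+\theta^{-C})N^{-(1-\gamma)/2}\Big).$$
The first term in the last parentheses is at most $\varepsilon/2$ by the choice of $n$. Since $N\ge\varepsilon^{-C_\gamma}$ and $\varepsilon\le\frac12$, the second is at most $\varepsilon/2$ once $C_\gamma$ is large enough. ∎

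## 5 Discussion: Tractable Surrogates, Explicit Classes

### 5.1 How Far the Bias Can Be Reduced

Theorem 6 of [1] compares surrogates on a trust region of radius $\delta'$. The trust-region surrogate has bias $O(\delta\delta'^2)$ there, and the DQ surrogate has bias $O(\delta^2\delta'^2)$. In our notation, the set $\Pi_h=h\cdot\mathrm{conv}\,\Pi$ lies within distance $\delta'=h/2$ of the A/B test.

**Corollary 2 (Bias of Tractable Surrogates).** *Let $h\in(0,1]$. Let $\hat J$ be any surrogate, depending arbitrarily on the instance and the data. Suppose that a learner satisfying the hypotheses of Theorem 3 always outputs a maximizer of $\hat J$ over $\Pi_h$. Then on some instance,*
$$\mathbb E\sup_{y\in\Pi_h}|\hat J(y)-J(y)|\ge\tfrac12(h^2-\varepsilon)(1-C_\gamma\kappa)\beta.$$

*Proof.* We may assume $h^2\ge\varepsilon$. Since $\hat J(\hat y)\ge\hat J(hY)$, we have $J(hY)-J(\hat y)\le2\sup_{\Pi_h}|\hat J-J|$. Take expectations and apply Theorem 3. ∎

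By Lemma 1, the trust-region surrogate has bias at most $h^2\beta$ on $\Pi_h$. To leading order, it is therefore within a factor of two of every tractable surrogate.

When $\eta=1$, this says that a tractable surrogate must have bias $\Omega(\tau\delta\delta'^2)$. So for small $\kappa$, the DQ surrogate cannot be maximized with $N^\gamma$ calls.

When $\eta=0$, rewards depend only on the state, as in the higher-order corrections of [1, Theorem 5]. Then $\beta=\frac12(\delta\tau)^2$. Second-order error is the best a tractable method can achieve, although any single rule can be evaluated to every order.

### 5.2 Hardness without an Oracle

A barrier of the same order appears for a simple explicit class. Partition the states into segments, and consider policies that are constant on each segment. A MAX call then only takes the sign of the total weight in each segment. The following reduction is in the spirit of hardness results for memoryless policies under partial observation [19].

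**Theorem 4.** *Fix rational $\delta,\tau,\eta$ as in Section 2. Given an explicit MDP satisfying Assumption 1 and a partition of its states, it is NP-hard to find a segment-constant policy whose value is within $\beta/(13(1+\kappa)^2)$ of the best such policy.*

*Proof.* Consider systems of equations $\chi_{i(z)}\chi_{j(z)}=b(z)$, for $z\in Z$, in variables $\chi_i\in\{\pm1\}$ with $i(z)\ne j(z)$. Håstad [22] proved that it is NP-hard to approximate the largest satisfiable fraction within any factor smaller than $12/11$.

Given such a system, build the MDP of Section 1.1 with $\theta=1$ and $c\equiv1$. Put $z$ in segment $i(z)$, put $(z,\pm1)$ in segment $j(z)$, and put $e_{\pm1}$ in a separate segment. By (1),
$$J(\chi)=\tfrac12+G\,\big(2\,\mathrm{val}(\chi)-1\big),\qquad G=\beta/(1+\kappa)^2,$$
where $\mathrm{val}$ is the multilinear extension of the satisfied fraction. A fractional $\chi$ can be rounded one coordinate at a time without loss.

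An error of $G/13$ in $J$ is an error of $1/26$ in $\mathrm{val}$. The optimal fraction is at least $\frac12$, so this gives an approximation factor of $13/12<12/11$. ∎

## 6 Conclusion

Under Markovian interference, bias corrections that are cheap for one rule can be expensive to optimize over many. For learners built on classification, the attainable regret is $\frac12\delta\tau(\eta+\delta\tau)$ to leading order. An equilibrium of the second-order DQ surrogate attains it, and improving the constant requires $N^{1-o(1)}$ calls as $\delta\tau\to0$.

These are worst-case results for two actions and stationary output policies. We have not determined the threshold for large $\delta\tau$ or for output policies with memory.

## Appendix A. Analysis of the Example

The transition probabilities are valid because $1/\tau+\delta/\theta\le2/\tau\le1$. Every row contains the same restart component, of mass $1/\tau$. At each state, the two actions differ by at most $\delta$ in total variation and by at most $\eta$ in reward. So Assumption 1 holds.

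The balance equations under a policy $y$ are
$$\Big(\frac1\tau+\frac\delta\theta\Big)\rho_y(z)=\frac1{n\tau},\qquad\Big(\frac1\tau+\delta\Big)\rho_y(z,\omega)=\frac\delta{2\theta}\big(1+\theta y(z)b(z)\omega\big)\rho_y(z).$$
They give
$$\rho_y(z,\omega)=\frac{\kappa}{(\theta+\kappa)(1+\kappa)}\cdot\frac{1+\theta y(z)b(z)\omega}{2n}.$$

Put $W=\sum_{z,\omega}\rho_y(z,\omega)\,y(z,\omega)\,\omega\,c(z)$. Balance at the last two states gives $\rho_y(e_{+1})-\rho_y(e_{-1})=\kappa W$. Thus $J(y)=\frac12+\frac12(\eta+\kappa)W$, which expands to (1). For a multiple of a paired rule, the second term in (1) cancels on summing over $\omega$. This gives (2).

## Appendix B. The Estimation Bound in Theorem 2

Let $q=(1-1/\tau)^L\le\varepsilon/144$. Define $M_L=\sum_{k<L}BP^k$ and $g_L=d+M_L\bar r$. By (4),
$$\|g_L\|\le1,\qquad\|g-g_L\|\le q,\qquad\|(M-M_L)f\|\le q\|f\|.$$

Fix $u$, $y$ and a block, and write $t=t_i$. Given the history through $s_t$, the variable $a_t\sum_{j=0}^Lr_{t+j}$ has mean $g_L(s_t)$. Given the history through $s_{t-j}$, with $j\ge1$, the variable $a_{t-j}f(s_t)$ has mean $BP^{j-1}f(s_{t-j})$.

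Now condition on the history through the first state of the block, and let $\pi_j$ be the conditional law of $s_{t-j}$. The block's summand in (3) has conditional mean
$$\pi_0(yg_L-\beta uy)+\sum_{j=1}^L\pi_j\big(uBP^{j-1}(yg_L)\big).$$
For $0\le j\le L$, the law $\pi_j$ is within total variation distance $q$ of $\rho$. Replacing every $\pi_j$ by $\rho$ changes the mean by at most $2q(1+\beta+\kappa)\le6q$. Replacing $M_L$ and $g_L$ by $M$ and $g$ changes it by at most a further $3q$. So the conditional mean is within $9q\le\varepsilon/16$ of $\Gamma(u,y)$.

The summands lie in $[-K,K]$. By Hoeffding's lemma, the average of their martingale differences is sub-Gaussian with variance proxy $K^2/H$. The function $\hat\Gamma-\Gamma$ is affine in each argument, so $D$ is attained at one of at most $N(N+1)$ pairs in $(\Pi\cup\{0\})\times\Pi$. The sub-Gaussian maximal inequality gives
$$\mathbb ED\le\frac\varepsilon{16}+K\sqrt{\frac{2\log(2N(N+1))}H}\le\frac\varepsilon8.\qquad∎$$

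## Appendix C. Proof of the Halfspace Transfer Lemma

We turn a sample from $\nu$ into a sample from $\mu$ by resampling a $\theta$ fraction of its coordinates. We then bound from below the chance that it stays in a given halfspace. The separation of large weights and the grouping of small ones follow Montgomery-Smith's treatment of Rademacher sums [17].

### C.1 Technical Lemmas

**Lemma 3.** *Let $\zeta_i$ be finitely many independent centered variables, with $|\zeta_i|\le\alpha$ and total variance $v^2$. For every integer $j\ge1$,*
$$\mathbb P\Big(\sum_i\zeta_i\le25j\alpha-v\sqrt{j/2}\Big)\ge10^{-j}.$$

*Proof.* Suppose first that $v^2\le200j\alpha^2$. Then $v+v\sqrt{j/2}\le(\sqrt{200j}+10j)\alpha\le25j\alpha$, so the threshold is at least $v$. Cantelli's inequality gives probability at least $\frac12$.

Suppose instead that $v^2>200j\alpha^2$. Each summand has variance below $v^2/(2j)$. Greedily form $j-1$ groups, each with variance in $[v^2/(2j),v^2/j]$, and put the remaining summands in a last group. Every group has standard deviation $s\ge v/\sqrt{2j}>10\alpha$.

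The Berry–Esseen inequality [23] bounds the Kolmogorov distance of a standardized group sum from the standard normal by $0.56\sum\mathbb E|\zeta_i|^3/s^3$. This is at most $0.56\,\alpha/s\le0.056$. So each group sum is at most $-s$ with probability at least $0.158-0.056>0.1$. The groups are independent, and when all $j$ events occur, the total is at most $-v\sqrt{j/2}$. ∎

**Lemma 4.** *Let $\theta\in(0,\frac12]$, $\ell>0$ and $\alpha_1,\dots,\alpha_n\ge0$. Let $\sigma_i$ be independent uniform signs. Independently, let $F$ contain each index independently with probability $\theta$. With probability at least $1-2e^{-\ell}$ over $\sigma$,*
$$\mathbb P_F\Big(\sum_{i\in F}\alpha_i\sigma_i\le0\Big)\ge2\,\theta^{C(\theta\ell+1)},\qquad C=1100.$$

*Proof.* Set $j=\lceil8\theta\ell\rceil$ and $k=\lceil8\ell\rceil+100j$. Pad with zero weights so that $n>k$, and sort the weights in decreasing order. Let $S^2=\sum_{i>k}\alpha_i^2$.

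By Hoeffding's inequality, each of the following fails with probability at most $e^{-\ell}$:

- at least $k/4\ge25j$ of the signs $\sigma_1,\dots,\sigma_k$ are negative;
- $\sum_{i>k}\alpha_i\sigma_i\le S\sqrt{2\ell}$.

Fix $\sigma$ satisfying both, and choose $25j$ indices in $\{1,\dots,k\}$ with negative sign. With probability at least $\theta^{25j}(1-\theta)^k$, these are exactly the elements of $F\cap\{1,\dots,k\}$. The first $k$ indices then contribute at most $-25j\alpha_k$.

The other indices contribute
$$\theta\sum_{i>k}\alpha_i\sigma_i+\sum_{i>k}\zeta_i,\qquad\zeta_i=(\mathbf 1_{i\in F}-\theta)\,\alpha_i\sigma_i.$$
Here $|\zeta_i|\le\alpha_k$, and the total variance is $v^2=\theta(1-\theta)S^2\ge\theta S^2/2$. By the choice of $j$, we have $v\sqrt{j/2}\ge\theta S\sqrt{2\ell}$. Lemma 3 therefore bounds this contribution by $25j\alpha_k$ with probability at least $10^{-j}$, independently of $F\cap\{1,\dots,k\}$.

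The whole sum is thus nonpositive with probability at least $\theta^{25j}(1-\theta)^k10^{-j}$. For $\theta\le\frac12$, we have $1-\theta\ge4^{-\theta}\ge\theta^{2\theta}$, $\frac1{10}\ge\theta^4$ and $1\ge2\theta$. So this probability is at least $2\theta^{29j+2\theta k+1}$. Finally,
$$29j+2\theta k+1\le129j+16\theta\ell+2\le1048\,\theta\ell+131.\qquad∎$$

### C.2 Proof of Lemma 2

Write $\mu_z=(1-\theta)\nu_z+\theta\nu_z'$. By hypothesis, each $\nu_z'$ is a symmetric probability distribution.

Independently draw $Y\sim\nu$, $Y'\sim\bigotimes_z\nu_z'$, and a set $F$ containing each $z$ independently with probability $\theta$. Let $X_z=Y_z'$ for $z\in F$, and $X_z=Y_z$ otherwise. Then $X\sim\mu$.

Write each halfspace of $U$ as $\{v:\langle w,v\rangle>t\}$. Call a point $y$ *good for $w$* if
$$\mathbb P_F\Big(\sum_{z\in F}\langle w_z,y_z\rangle\le0\Big)\ge2\,\theta^{C(\theta\ell+1)}.$$
The variables $\langle w_z,Y_z\rangle$ are independent and symmetric. Conditioning on their absolute values and applying Lemma 4 shows that $Y$ is good for $w$ with probability at least $1-2e^{-\ell}$. Let $A$ be the set of points that are good for every halfspace of $U$. Then $\nu(A)\ge1-2me^{-\ell}$.

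Take $y\in A\cap U$ in the support of $\nu$, and choose a halfspace of $U$ containing it, with normal $w$. Given $Y=y$,
$$\langle w,X\rangle-\langle w,y\rangle=\sum_{z\in F}\langle w_z,Y_z'\rangle-\sum_{z\in F}\langle w_z,y_z\rangle.$$
Given $F$, the first sum is symmetric, so it is nonnegative with probability at least $\frac12$. The second sum is nonpositive with probability at least $2\theta^{C(\theta\ell+1)}$, since $y$ is good. When both events occur, $X$ lies in the same halfspace as $y$. Therefore
$$\mu(U)=\mathbb P(X\in U)\ge\theta^{C(\theta\ell+1)}\,\nu(A\cap U)\ge\theta^{C(\theta\ell+1)}\big(\nu(U)-2me^{-\ell}\big).$$
Rearranging proves the lemma. ∎
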